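\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}

\title{About the Average Flow on Two Roads with One Priority Junction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farhi, Goursat and Quadrat computed additive eigenvalues of a non-monotone minplus model of two circular roads with one priority junction. On the evidence of simulations, they used them to approximate the average flow. We study the average flow itself. For all road lengths, and all initial positions in which the priority road is not already deadlocked, we prove that it exists and equals the eigenvalue when the number of vehicles lies outside the closed interval between the recession and freeze thresholds. This interval is widened by a quarter of a vehicle if the total length is odd. In the recession phase we bound the error of the approximation, and we show that it does not vanish for long roads. With $d$ the density and $r$ the relative length of the non-priority road, a stop-and-go regime gives the limiting flow $(1+3r-4d)/(2+2r)$ instead of $(r-d)/(2r-1)$. This is proved in the whole phase when the vehicles start in one queue on the non-priority road, and for $d\le 5/6$ when they start evenly spread. For evenly spread vehicles and $r\le 5/6$, we thus obtain the limiting fundamental diagram at every density except its jump points.
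\end{abstract}

\section{Introduction}

The aim of this paper is to pass from the stationary solutions of the junction model of \cite{FGQ} to its actual trajectories. The model has a priority road of size $n$, a non-priority road of size $m$, and $M$ vehicles. We set $N=n+m$ and $M_\beta=(3m+n-2)/4$, and we leave aside initial positions in which the priority road is deadlocked. We establish the following points.
\begin{itemize}
\item Unless the traffic stops, the $N$ equations of the model reduce exactly, after a finite time, to two scalar recursions.
\item If $M$ is outside the closed interval with endpoints $M_\beta$ and $m$ (widened by $1/4$ at $M_\beta$ when $N$ is odd), every trajectory stays at bounded distance from a stationary one.
\item If $M_\beta<M<m$, the lower and upper average flows differ from the eigenvalue by at most $(n-1)/4m$.
\item For long roads, we compute the flow in this last range for two natural families of initial positions. The result shows that the preceding bound is within a factor $3/2$ of the worst error.
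\end{itemize}

Earlier work approaches the question from three directions.
\begin{itemize}
\item Farhi, Goursat and Quadrat \cite{FGQ} give explicit eigenvalues as functions of the density, with details in \cite{Far}. They obtain the existence of the average flow almost everywhere for some invariant measure, and leave open the case of a prescribed initial position. Their simulations \cite{FGQ,Phases} indicate that the flow is close to an eigenvalue, with a visible difference and a periodic regime in the recession phase. They also suggest that the influence of the initial position disappears for long roads \cite[Section 2.3]{Phases}.
\item For monotone homogeneous systems, an eigenvalue is the growth rate of every trajectory; see \cite{GG}. Priorities destroy monotonicity. Allamigeon, Capetillo and Gaubert \cite{ACG} prove the existence of stationary regimes for a class of systems with priorities, which includes a simplified junction. The comparison of arbitrary trajectories with stationary ones is listed as an open problem in \cite{ABG}, and discrepancies in a call center model are reported in \cite{ABoG}.
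\item In kinematic wave models, unstable stationary states and multivalued diagrams are known for two-ring networks with other junction rules \cite{DGG,GJG}. Jin \cite{Jin} analyzes oscillations in a diverge-merge network by a return map.
\end{itemize}

Our second main result concerns long roads with evenly spread vehicles. Let $m/N\to r$, $M/N\to d$ and $\beta=(2r+1)/4$. The four phases named in \cite{FGQ} then have the following limiting flows.
\begin{itemize}
\item \emph{Free phase}, $d\le 1/4$: the flow is $d$.
\item \emph{Saturation phase}, $1/4\le d<\beta$: the flow is $1/4$.
\item \emph{Recession phase}, $\beta<d<r$: provided $d\le5/6$, the flow is $(1+3r-4d)/(2+2r)$.
\item \emph{Freeze phase}, $d>\max(\beta,r)$: the flow is $0$.
\end{itemize}
The proviso is automatic for the values $r=5/6$ and $r=3/4$, at which \cite{FGQ} and \cite{Phases} compare the flow with the eigenvalue.

The paper has three parts. Section~\ref{S2} recalls the dynamics and reduces it. Section~\ref{S3} treats roads of arbitrary lengths. Section~\ref{S4} derives the fundamental diagram of long roads from three lemmas proved in the Appendix.

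\section{Junction Dynamics}\label{S2}

\subsection{Review of the model}

Let $n,m\ge2$. Road 1, which has priority, consists of the sections $1,\dots,n-1$, and road 2 of the sections $n+1,\dots,N-1$. Vehicles are treated as a fluid. A \emph{marking} is a vector $a\in[0,1]^N$ with $a_n+a_N\le1$. Here $a_i$ is the initial content of section $i$, while $a_n$ and $a_N$ are the contents of the junction bound for roads 1 and 2. We set $M=\sum_i a_i$ and $\bar a=1-a_n-a_N$. Starting from $q^0=0$, the cumulated flows obey, in standard notation,
\begin{equation}\label{dyn}
\begin{cases}
q_i^k=\min\{a_{i-1}+q_{i-1}^{k-1},\ 1-a_i+q_{i+1}^{k-1}\},\quad i\ne1,n,n+1,N,\\
q_n^k=\min\{a_{n-1}+q_{n-1}^{k-1},\ \bar a+q_1^{k-1}+q_{n+1}^{k-1}-q_N^{k-1}\},\\
q_N^k=\min\{a_{N-1}+q_{N-1}^{k-1},\ \bar a+q_1^{k-1}+q_{n+1}^{k-1}-q_n^{k}\},\\
q_1^k=\min\{a_n+(q_n^{k-1}+q_N^{k-1})/2,\ 1-a_1+q_2^{k-1}\},\\
q_{n+1}^k=\min\{a_N+(q_n^{k-1}+q_N^{k-1})/2,\ 1-a_{n+1}+q_{n+2}^{k-1}\}.
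\end{cases}
\end{equation}
In each line we call the first term \emph{upstream} and the second \emph{downstream}. A number $\lambda$ is an \emph{eigenvalue} if $q_i^k=q_i^*+k\lambda$ solves these equations for some vector $q^*$. We use the following known results.

\begin{theorem}[\cite{FGQ,Far}]\label{known}
For every marking, the sequences $(q_i^k)_k$ are nondecreasing and the differences $q_i^k-q_j^k$ are bounded. The following numbers are eigenvalues:
$$\begin{array}{|c|c|c|c|}\hline
M& M\le M_\beta& \text{strictly between $M_\beta$ and $m$}& M\ge m\\ \hline
\lambda&\min(M/N,1/4)&(m-M)/(m-n+2)&0\\ \hline
\end{array}$$
\end{theorem}

Thus $\chi^-=\liminf_k q_i^k/k$ and $\chi^+=\limsup_k q_i^k/k$ do not depend on $i$. When they agree, their value $\chi$ is the \emph{growth rate}, or average flow.

Every eigenvalue $\lambda\ge0$ is the growth rate of some marking with the same $M$. Indeed, replace $a_i$ by $a_i+q_i^*-q_{i+1}^*$ on the roads, $a_n$ by $a_n+(q_n^*+q_N^*)/2-q_1^*$, and $a_N$ by $a_N+(q_n^*+q_N^*)/2-q_{n+1}^*$. The eigenvalue equations show that this is a marking, and its trajectory is $q_i^k=k\lambda$.

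We call a marking \emph{locked} if $a_1=\dots=a_n=1$. Road 1 is then full and the junction is filled by a vehicle bound for it, so nothing ever enters the junction. This trivial deadlock is possible whenever $M\ge n$, and has to be excluded below.

\subsection{Elimination of the road sections}

It is convenient to count in quarters of a vehicle. We set
\begin{gather*}
U=4q_n,\quad V=4q_N,\quad X=4(q_1-a_n),\quad Y=4(q_{n+1}-a_N),\\
p=4(a_1+\dots+a_n),\quad p'=4M-p,\quad h=4(m-M),\\
x=(U+V)/2,\quad z=V+p,\quad C=z-x=p+x-U,\quad R^k=2+(X^{k-1}+Y^{k-1})/2 .
\end{gather*}
The quantity $C/4$ is the number of vehicles on road 1 or bound for it. The differences $x^k-4q_i^k$ and $z^k-4q_i^k$ are bounded.

Let $\ev{j}$ be the least nonnegative even integer which is at least $j$. With $x^{-1}=0$, the dynamics gives $X^k,Y^k\le x^{k-1}$ and $x^k\le R^k\le x^{k-2}+2$. Therefore
\begin{equation}\label{slope}
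x^k-x^j\le\ev{k-j}\quad(j,k\ge0),\qquad x^k-4\le X^{k-1},Y^{k-1}\le x^k\quad(k\ge1).
\end{equation}

With $j=\min(k,n-1)$, define the demand and the supply of road 1 by
$$D_1^k=4\Big(\sum_{i=n-j}^{n-1}a_i+q_{n-j}^{k-j}\Big),\qquad
E_1^k=4\Big(\sum_{i=1}^{j}(1-a_i)+q_{j+1}^{k-j}-a_n\Big).$$
Define $D_2^k,E_2^k$ in the same way on road 2. For $k\ge n-1$ and $k\ge m-1$ respectively,
\begin{equation}\label{DE}
\begin{aligned}
D_1^k&=p+X^{k-n+1},& E_1^k&=4(n-1)-p+U^{k-n+1},\\
D_2^k&=p'+Y^{k-m+1},& E_2^k&=4(m-1)-p'+V^{k-m+1}.
\end{aligned}
\end{equation}
The next lemma is a discrete form of Newell's formula \cite{New}, on which the link transmission model is also based \cite{LTM}.

\begin{lemma}\label{delay}
For $k\ge1$,
\begin{gather}
X^k=\min(x^{k-1},E_1^k),\qquad Y^k=\min(x^{k-1},E_2^k),\label{XY}\\
U^k=\min(D_1^k,2R^k-V^{k-1}),\qquad V^k=\min(D_2^k,2R^k-U^k),\label{UV}\\
x^k=\min\big(R^k,(D_1^k+D_2^k)/2\big),\qquad V^k=\max(V^{k-1},2x^k-D_1^k).\label{xV}
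\end{gather}
\end{lemma}

\begin{IEEEproof}
Both terms defining $q_i^{k+1}$ are at most $1+q_i^{k-1}$. For a term involving a neighbor on the road, this follows from the equation of that neighbor at time $k$. For the downstream terms at $n$ and $N$, it follows from $R^{k+1}\le x^{k-1}+2$ and the monotonicity in time. For the upstream terms at $1$ and $n+1$, it follows from (\ref{slope}).

Suppose that the downstream term attains the minimum at $(i,k)$, with $i\ne n,N$. The upstream term at $(i+1,k+1)$ then equals $1+q_{i+1}^{k-1}$, so the downstream term attains the minimum there too. Hence, if the downstream term does not attain the minimum at $(n,k)$, the upstream terms do so along the whole diagonal $(n-j,k-j)$, and $U^k=D_1^k$. The same diagonal always gives $U^k\le D_1^k$. Road 2 is treated identically, which proves (\ref{UV}).

Symmetrically, if the upstream term attains the minimum at $(i+1,k)$, with $i\neq n,N$, it does so at $(i,k+1)$. This gives (\ref{XY}).

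The first identity in (\ref{xV}) follows from (\ref{UV}) and $D_2^k\ge V^k\ge V^{k-1}$. For the second, note that $U^k<D_1^k$ forces $V^k=V^{k-1}$.
\end{IEEEproof}

\subsection{Reduction to two sequences}

Farhi observed that the demand of road 1 is fully served at an eigenvector with positive eigenvalue \cite[Lemma 2]{Far}. Along a trajectory this is true at the times when $V$ increases, which is enough for our purpose.

\begin{theorem}\label{red}
For all $k\ge2N$,
\begin{equation}\label{z}
z^k=\max\{z^{k-1},\ 2x^k-x^{k-n}\}.
\end{equation}
If $V^{k_0}>V^{k_0-1}$ for some $k_0\ge2N$, then for all $k\ge k_0+2n$,
\begin{equation}\label{x}
x^k=\min\Big\{x^{k-2}+2,\ \ 2M+\frac{x^{k-n}+x^{k-m}}2,\ \ \frac{x^{k-2}+h+z^{k-m}}2\Big\}.
\end{equation}
The middle term can be omitted if $4M\ge\ev n+\ev m$.
\end{theorem}

\begin{IEEEproof}
Let $k\ge2N$. Since $U^k\le p+x^{k-n}$, we have $z^k\ge2x^k-x^{k-n}$. Suppose that $V^k>V^{k-1}$, so that $U^k=p+X^{k-n+1}$. If $X^{k-n+1}=E_1^{k-n+1}$, then $U^k-U^{k-2n+2}=4(n-1)$. This gives $x^k-x^{k-2n+2}>2(n-1)$, contrary to (\ref{slope}). Hence $X^{k-n+1}=x^{k-n}$, which proves (\ref{z}).

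It follows that, for $k\ge2N$,
\begin{equation}\label{C}
C^k=x^k-x^{k-n}\le\ev n\ \text{ if } V^k>V^{k-1},\qquad C^k\le C^{k-1}\ \text{ otherwise.}
\end{equation}
Thus $C^k\le\ev n$ for $k\ge k_0$. For $k\ge k_0+n-1$ we obtain
$$E_1^k-x^{k-1}=4(n-1)-C^{k-n+1}-(x^{k-1}-x^{k-n+1})\ge4(n-1)-\ev n-\ev{n-2}\ge0,$$
so $X^k=x^{k-1}$. Since $E_2^{k-1}=h-4+z^{k-m}$, for $k\ge k_0+2n$ the number $R^k$ is the minimum of the first and third terms of (\ref{x}). Moreover $D_1^k=p+x^{k-n}$ and $D_2^k\le p'+x^{k-m}$.

It remains to show that the last inequality is an equality when $x^k<R^k$. In that case $V^k=D_2^k$. If $Y^{k-m+1}=E_2^{k-m+1}$, then $V^k-V^{k-2m+2}=4(m-1)$, so $x^k-x^{k-2m+2}\ge2(m-1)$. By (\ref{slope}), this forces $x^k=x^{k-2}+2\ge R^k$, a contradiction. Hence $Y^{k-m+1}=x^{k-m}$, which proves (\ref{x}).

Finally, by (\ref{slope}), the middle term is at least $x^{k-2}+2+(4M-\ev n-\ev m)/2$.
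\end{IEEEproof}

\section{Growth Rate of the Junction Dynamics}\label{S3}

A time $k_0$ as in Theorem~\ref{red} exists whenever the trajectory is unbounded. We first give a sufficient condition for this.

\begin{lemma}\label{live}
If the marking is not locked and $0<M<m$, the trajectory is unbounded.
\end{lemma}

\begin{IEEEproof}
The downstream terms of road 1 give $X^k\le4(n-1)-p+U^k$. Also $2x^k\le 2R^k\le4+X^k+x^{k-1}$. Together these yield $C^k\le4n-(x^k-x^{k-1})$. Since $C^k\le C^{k-1}+(x^k-x^{k-1})$, we get $2C^k\le4n+C^{k-1}$. As $C^0=p<4n$, every $C^k$ is less than $4n$, and (\ref{C}) gives $\sup_kC^k<4n$.

Suppose that the trajectory is bounded. Then it converges, and the limit of $C^k$ satisfies $0\le C\le4M$ and $C<4n$. In the limit, (\ref{DE}), (\ref{XY}) and (\ref{xV}) give
$$\big(C-4(n-1)\big)^++\big(4M-C-4(m-1)\big)^+=(x-X)+(x-Y)=4\min(1,M).$$
If $M\le1$, the left side is zero, which is impossible. If $1<M<m$, each of its two terms is less than $4$, so both are positive. Then $M=N-1>m$, again a contradiction.
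\end{IEEEproof}

We can now state the first main result. Let $\epsilon=0$ if $N$ is even and $\epsilon=1/4$ if $N$ is odd.

\begin{theorem}\label{main1}
Let $n,m\ge2$, and take any marking which is not locked.
\begin{enumerate}
\item If $M<\min(M_\beta-\epsilon,m)$, then $q_i^k-k\lambda$ is bounded, where $\lambda=\min(M/N,1/4)$. In particular $\chi=\lambda$.
\item If $M>\max(M_\beta+\epsilon,m)$, then $q_i^k$ is bounded. In particular $\chi=0$.
\item If $M_\beta\le M\le m$, then
$$\frac{m-M}m\le\chi^-\le\chi^+\le\frac{m-M}m+\frac{\ev{n-2}}{4m}\;.$$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Set $\Delta^k=x^k-x^{k-m}$, which lies in $[0,\ev m]$. All relations below are meant for large $k$.

\emph{Part 1.} The hypothesis says that $\mu=h-\ev{m-n+2}$ is positive. The case $M=0$ is trivial. Otherwise, Lemma~\ref{live} shows that (\ref{x}) holds.

Put $\sigma=4\lambda$ and $y^k=x^k-\sigma k$. If $\sigma=1$, the first term of (\ref{x}) gives $y^k\le y^{k-2}$. If $\sigma=4M/N$, the second gives $y^k\le(y^{k-n}+y^{k-m})/2$. So $y$ is bounded above.

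For the lower bound we show that
$$\Psi^k=y^k+\frac{m+4}{\mu}\,\Delta^k$$
satisfies a minimum principle. There are three cases, according to the term attaining the minimum in (\ref{x}).
\begin{itemize}
\item \emph{First term.} Then $y^k\ge y^{k-2}$. Since $x^{k-m}\le x^{k-m-2}+2$, we also have $\Delta^k\ge\Delta^{k-2}$. Hence $\Psi^k\ge\Psi^{k-2}$.
\item \emph{Second term.} Then $2y^k\ge y^{k-n}+y^{k-m}$. The same term bounds $x^{k-m}$ from above at time $k-m$, so $2\Delta^k\ge\Delta^{k-n}+\Delta^{k-m}$. Hence $2\Psi^k\ge\Psi^{k-n}+\Psi^{k-m}$.
\item \emph{Third term.} From $z^{k-m}\ge2x^{k-m}-x^{k-m-n}$ and (\ref{slope}),
\begin{align*}
2\Delta^k&\ge h+x^{k-2}-x^{k-m-n}\\
&=h+\Delta^{k-2}+\Delta^{k-m-2}-(x^{k-m-n}-x^{k-2m-2})\ \ge\ \mu+\Delta^{k-2}+\Delta^{k-m-2}.
\end{align*}
Since $x$ is nondecreasing and $\sigma\le1$, we have $2y^k\ge y^{k-2}+y^{k-m-2}-(m+4)$. Hence $2\Psi^k\ge\Psi^{k-2}+\Psi^{k-m-2}$.
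\end{itemize}
In all cases $\Psi^k$ is at least the minimum of the $N$ preceding values. Thus $\Psi$ is bounded below, and so is $y$.

\emph{Part 2.} The hypothesis says that $h+\ev{n-m-2}<0$. Suppose that the trajectory is unbounded. Then $z$ increases infinitely often, and (\ref{x}) holds. Its middle term can be omitted, because
$$4M>4m+\ev{n-m-2}\ge4m+\ev n-\ev m-2\ge\ev n+\ev m .$$
Therefore the sequence
\begin{equation}\label{w}
w^k:=2x^k-x^{k-2}=\min\{x^{k-2}+4,\ h+z^{k-m}\}
\end{equation}
is nondecreasing. Let $B=z-w$. If $z^k=z^{k-1}$, then $B^k\le B^{k-1}$. Otherwise (\ref{z}) gives
$$B^k=x^{k-2}-x^{k-n}\le\Delta^{k-2}+\ev{n-m-2}.$$
With $\Delta^*=\limsup\Delta^k$, we deduce $\limsup B^k\le\Delta^*+\ev{n-m-2}$. On the other hand, (\ref{w}) gives
$$2\Delta^k-\Delta^{k-2}=w^k-w^{k-m}\le h+B^{k-m}.$$
Hence $2\Delta^*\le2\Delta^*+h+\ev{n-m-2}$, a contradiction.

\emph{Part 3.} Here $0\le h\le m-n+2\le m$. If the trajectory is bounded, then $M=m$ by Lemma~\ref{live}, and there is nothing to prove. Otherwise (\ref{w}) holds, since $4M\ge3m+n-2\ge\ev n+\ev m$.

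When $z$ increases, $z^k=w^k+x^{k-2}-x^{k-n}\le z^{k-m}+h+\ev{n-2}$. This bound on $z^k$ persists while $z$ is constant, and it gives $4\chi^+\le(h+\ev{n-2})/m$.

Next, $z^k\ge w^k$ and $w^{k-2}\le x^{k-2}+2$. So (\ref{w}) implies $w^k\ge\min\{w^{k-2}+2,\ w^{k-m}+h\}$. Since $w-x$ is bounded, $4\chi^-\ge\min(1,h/m)=h/m$.
\end{IEEEproof}

For $M_\beta<M<m$, the eigenvalue $\lambda=(m-M)/(m-n+2)$ belongs to the interval of Part 3. Consequently
\begin{equation}\label{err}
|\chi^\pm-\lambda|\le\frac{\ev{n-2}}{4m}\le\frac{n-1}{4m}\;.
\end{equation}
When $m<M_\beta$, every $M\in[m,M_\beta]$ admits both a zero and a positive eigenvalue. Both are growth rates of markings, which are not locked since $M<n$. In this case the range of Parts 1 and 2 is therefore optimal, except possibly for $\epsilon$.

\section{Traffic Application}\label{S4}

\subsection{The fundamental diagram of long roads}

Consider a sequence of systems with $N\to\infty$, $m/N\to r\in(0,1)$ and $M/N\to d$. Then $M_\beta/N\to\beta=(2r+1)/4$, and $\beta<r$ exactly when $r>1/2$. We use two families of markings.
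\begin{itemize}
\item The markings are \emph{evenly spread} if $\max_j|a_1+\dots+a_j-dj|=o(N)$. For example, this holds almost surely if each road section is occupied independently with probability $d$.
\item The markings are \emph{queued} if all the vehicles are packed at the downstream end of road 2.
\end{itemize}

\begin{theorem}\label{main2}
For evenly spread markings and $N$ large enough, the average flow is given by
$$\begin{array}{|c|c|c|}\hline
d<\beta&\beta<d<r\ \text{ and }\ d\le5/6&d>\max(\beta,r)\\ \hline
\chi=\min(M/N,1/4)&\rule[-14pt]{0pt}{36pt}\chi^\pm=\dfrac{4(m-M)+n}{4m+2n}+O(1/N)&\chi=0\\ \hline
\end{array}$$
For queued markings, the formula of the middle column holds for all $d\in(\beta,r)$.
\end{theorem}

The middle column describes a stop-and-go regime. The junction works at capacity during about $h+n$ steps, and then stops because road 2 has no room left. Meanwhile the vehicles of road 1 gather at the junction. After the restart they use it alone during $n/2$ steps. Only then are free places created on road 2, and these need $m$ steps to travel back to its entrance. The period is thus $m+n/2$.

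\begin{IEEEproof}
Evenly spread markings with $d<1$ are not locked for large $N$, and a locked marking has $\chi=0$. So Theorem~\ref{main1} gives the last column, and also the first one when $r\ge1/2$.

Let $r<1/2$ and $d<\beta$, and put $\sigma=\min(4M/N,1)$. By Lemma~\ref{fluid} and Part 1 of Lemma~\ref{waves},
$$\eta:=\max_{k\le6N}|x^k-\sigma k|=o(N),$$
and $V$ increases at some time in $[2N,3N]$. Hence (\ref{x}) holds for $k\ge5N$. The ratio $(h-\sigma(m-n+2))/N$ tends to $4(\beta-d)$ if $d\ge1/4$, and to $4r(1-2d)$ if $d\le1/4$. In both cases the limit is positive.

We prove by induction that $|x^k-\sigma k|\le\eta$ for all $k$. If this holds before a time $k>6N$, the third term of (\ref{x}) is at least
$$\tfrac12\big(x^{k-2}+h+2x^{k-m}-x^{k-m-n}\big)\ge\sigma k+\tfrac12\big(h-\sigma(m-n+2)\big)-2\eta\ge\sigma k .$$
The first two terms are at least $\sigma k-\eta$, and one of them is at most $\sigma k+\eta$. This completes the induction and proves the first column.

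In the remaining cases $n$, $h$ and $m-n-h$ are positive and of order $N$. By Lemma~\ref{fluid} and Part 2 of Lemma~\ref{waves}, the rescaled pair $(x,z)$ converges locally uniformly. After a finite time, its limit is a translate of the periodic profile defined in the Appendix. In particular $V$ increases at some time $k_0\ge2N$ with $k_0=O(N)$. So Theorem~\ref{red} applies, without the middle term. The profile depends continuously on its parameters. Hence the hypotheses of Lemma~\ref{trap} hold for large $N$, and that lemma gives $4\chi^\pm=(h+n)/(m+n/2)+O(1/N)$.
\end{IEEEproof}

\subsection{Comparison with the eigenvalue}

In the recession phase, the flow of Theorem~\ref{main2} and the eigenvalue tend respectively to
$$\frac{1+3r-4d}{2+2r}\qquad\text{and}\qquad\frac{r-d}{2r-1}\;.$$
These agree only at $d=(4r+1)/6$. We note four consequences.
\begin{itemize}
\item For $1/2<r\le5/6$, the limiting diagram of evenly spread vehicles has two jumps, while the eigenvalue is continuous. For $r=5/6$, it drops from $1/4$ to $5/22$ at $d=2/3$, and from $1/22$ to $0$ at $d=5/6$.
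\item For every $r>1/2$, the limiting error for queued markings approaches $(1-r)/(2+2r)$ as $d\uparrow r$. The bound (\ref{err}) tends to $(1-r)/4r$. The ratio of the bound to this error is less than $3/2$, and tends to $1$ as $r\to1$.
\item The eigenvalue is itself the flow of a marking. So, contrary to what the simulations of \cite{Phases} suggest, the flow of (\ref{dyn}) still depends on the initial positions when $N\to\infty$.
\item For $r<d<\beta$, where several eigenvalues coexist, the simulations of \cite{Phases} selected the eigenvalue $0$. Evenly spread markings on long roads select the largest of those in Theorem~\ref{known}.
\end{itemize}

\section{Conclusion}

Although the junction dynamics is not monotone, the eigenvalue is the exact flow of every unlocked marking outside the interval described in Theorem~\ref{main1}. In the recession phase of long roads, a stable stop-and-go regime has a different flow, which is also explicit.

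Two questions remain open. Inside that interval, we have not proved that $\chi^-=\chi^+$ for every marking. In the middle column of Theorem~\ref{main2}, we only know that they differ by $O(1/N)$. We have also not determined the flow of evenly spread markings for $5/6<d<r$, where we only have the bounds of Theorem~\ref{main1}.

\section{Appendix}

We use the following remark twice. Suppose that a sequence $g$ satisfies $\min(x^{i-2}+2,\,g^i-2)\le x^i\le g^i+4$ for $j\le i\le k$. Then, with an absolute constant in the error term,
\begin{equation}\label{server}
x^k=\min\Big\{x^j+k-j,\ \min_{j\le i\le k}(g^i+k-i)\Big\}+O(1).
\end{equation}
The upper bound comes from (\ref{slope}). The lower bound comes from iterating the hypothesis down to the index $j$ or $j+1$.

When $h$ and $\kappa=m-n-h$ are positive, we set
$$T=h+n,\qquad G=\kappa+n/2,\qquad P=T+G=m+n/2 .$$
The \emph{periodic profile} is the pair $(f,F)$ defined by
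$$f(t)=\min(t,T)\ \text{ on }[0,P],\qquad f(t+P)=f(t)+T,\qquad F(t)=\max_{\theta\le t}\big(2f(\theta)-f(\theta-n)\big).$$
Its \emph{translates} are the pairs $(l+f(\cdot-t_0),\,l+F(\cdot-t_0))$. A direct computation gives $F=n$ on $[-G,n/2]$, $F=2t$ on $[n/2,n]$ and $F=t+n$ on $[n,T]$. It also gives
\begin{align}
F(t)-2f(t)+f(t-n)&=\min(t+G,n)-2t^+&&\text{on }[-G,n/2],\label{slack1}\\
h+F(t-m)-f(t)&=\big(\min(t,n/2,T-t)\big)^+&&\text{on }[0,P].\label{slack2}
\end{align}

In the next two lemmas only, $n,m,h,p,p',\kappa$ denote the limits of these quantities divided by $N$. Thus $n=1-r$, $m=r$, $h=4(r-d)$ and $\kappa=4(d-\beta)$.

\begin{lemma}\label{fluid}
For evenly spread or queued markings, $x^{\lfloor Nt\rfloor}/N$ and $V^{\lfloor Nt\rfloor}/N$ converge locally uniformly to the unique solution of
\begin{equation}\label{fl}
x(t)=\min_{0\le\theta\le t}\big(g(\theta)+t-\theta\big),\qquad V(t)=\max_{0\le\theta\le t}\big(2x(\theta)-D_1(\theta)\big).
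\end{equation}
Here $g=\min\{(D_1+D_2)/2,E_1,E_2\}$, $U=2x-V$, $z=p+V$, and
\begin{align*}
D_1(t)&=p+x(t-n),&E_1(t)&=4n-p+U(t-n)&&(t\ge n),\\
D_2(t)&=p'+x(t-m),&E_2(t)&=h+z(t-m)&&(t\ge m).
\end{align*}
In the evenly spread case, $p=4dn$, and $D_i=4dt$, $E_i=4(1-d)t$ at earlier times. In the queued case, $p=0$, and $D_1=0$, $E_1=4t$, $D_2=4\min(t,d)$, $E_2=\min(4t,h)$ at earlier times.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{delay} and (\ref{slope}), formula (\ref{server}) applies with $j=2$ and $g^k=\min\{(D_1^k+D_2^k)/2,E_1^{k-1},E_2^{k-1}\}$. All the sequences have bounded increments, so their rescalings have locally uniformly convergent subsequences. By (\ref{slope}), $X$, $Y$ and $x$ have the same limit. By (\ref{DE}), (\ref{xV}) and (\ref{server}), every limit solves (\ref{fl}). Finally, a solution on $[0,t]$ determines $g$ and $D_1$, and hence the solution, on $[0,t+\min(n,m)]$. This gives uniqueness and convergence.
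\end{IEEEproof}

\begin{lemma}\label{waves}
The solution of (\ref{fl}) has the following properties.
\begin{enumerate}
\item In the evenly spread case with $d<\beta<1/2$, we have $x(t)=\sigma t$ with $\sigma=\min(4d,1)$, and $z(t)=\sigma(t+n)$ for $t\ge n$.
\item Let $\beta<d<r$. In the queued case, and in the evenly spread case with $d\le5/6$, the pair $(x,z)$ equals a translate of $(f,F)$ after a finite time.
\end{enumerate}
\end{lemma}

In the proof of Theorem~\ref{main2}, Part 1 is needed only for $d\ge r$, where $\sigma>0$. Smaller densities are already covered by Theorem~\ref{main1}.

\begin{IEEEproof}
By uniqueness, it is enough to construct a solution.

\emph{Part 1.} Take $x=\sigma t$. As $4d\le2\sigma$, the function $2x-D_1$ is nondecreasing. Hence $U=D_1$, and $z(t)\ge\sigma(t+n)$ with equality for $t\ge n$. The functions $D_1,D_2,E_1$ are at least $\sigma t$, and $D_1=D_2=\sigma t$ if $\sigma<1$. Also $E_2\ge\sigma t$ on $[0,m]$. Afterwards $E_2-\sigma t\ge h-\sigma(m-n)$, which equals $4(\beta-d)$ or $4r(1-2d)$ and is positive. So (\ref{fl}) holds.

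\emph{Part 2.} Here $d>1/2$, $m>n$ and $h,\kappa>0$. We first solve (\ref{fl}) with $g$ replaced by $E_2$. Then $x$ is the output of a server of unit rate with cumulated input $E_2$, and $x$ has slope $1$ while the backlog $E_2-x$ is positive. If we extend $x$ by $x(t)=pt/n$ for $t<0$, then $z$ is the running maximum of $\phi(t)=2x(t)-x(t-n)$ over $t\ge0$.

The solution will consist of \emph{waves}, on which $x$ increases, separated by \emph{pauses}, on which it is constant. A wave is \emph{pure} if its slope is $1$ throughout. For a wave $[b,e]$, put $c=z(b)-x(b)$. In each case below, $z$ is constant until a time $b+\tau<e$, equals the increasing function $\phi$ on $[b+\tau,e]$, and is constant during the following pause. This increase reaches the server $m$ time units later. Hence the following pause has length $m+\tau-(e-b)$, which we check to be positive. The next wave has
$$c'=x(e)-x(e-n),$$
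and its total rise is $h+c'$, since it ends at the level $h+z(e)$.

\emph{(a) Queued case.} Consider a pure wave of length $h+c$, with $0\le c\le n$, preceded by a pause of length at least $n-c/2$. Then $\tau=c/2$ and $c'=\min(h+c,n)$. The next pause has length $\kappa+n-c/2\ge n-c'/2$. The next wave is pure, because $\phi$ has slope at least $1$ on $[b+\tau,e]$. So the hypothesis is reproduced, and $c=n$ after finitely many waves. From then on the waves have length $T$ and the pauses have length $G$, which is the periodic profile. In the queued case the first wave is $[0,h]$, and it satisfies the hypothesis with $c=0$.

\emph{(b) Evenly spread case, $d\le3/4$.} The first wave is pure, of length $4(1-d)m=h+p\ge m$. On it, $\phi\le p$ up to time $n$, and $\phi=t+n$ afterwards. So $\tau=p-n$, and the first pause has length $\kappa$. All later waves are pure, of length $T$, with $c=n$. If such a wave follows a pause of length $\Gamma$, then
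$$\phi(b+t)-x(b)=2t+(n-\Gamma-t)^+\qquad(0\le t\le n).$$
Thus $\tau=\min(\Gamma,n/2)$, and the next pause has length $\kappa+\min(\Gamma,n/2)$. This equals $G$ after finitely many waves.

\emph{(c) Evenly spread case, $3/4<d\le5/6$.} Put $s=4(1-d)\in[2/3,1)$, so that $p=(4-s)n$ and $h+p=sm$. The first wave is $[0,m]$, with slope $s$. On it, $\phi\le p$ up to time $n$, and $\phi=s(t+n)$ afterwards. So $\tau$ equals $\tau_0=p/s-n>2n$. After a pause of length $\tau_0$ comes a wave of slope $s$ and length $m-\tau_0=n+h/s$, with $c=sn$.

Measure time from the start of this second wave. Then $\tau=n/2$, and $\phi$ has slope $2s$ up to time $n$ and slope $s$ afterwards. The resulting backlog reaches $(2s-1)n/2$ and then decreases at rate $1-s$. If the input ends no later than the backlog vanishes, the next wave is pure. Otherwise the next wave has slope $1$ during the time $sn/(2-2s)\ge n$, followed by a \emph{tail} of slope $s$.

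Now consider a wave with $c=sn$, preceded by a pause of length at least $n$. Suppose it has slope $1$ on $[0,A]$ with $A\ge n$, followed by a tail of length $\ell$. Then $\tau=sn/2$, and up to time $A+\ell$ the slopes of $\phi$ are
$$\begin{array}{|c|c|c|c|}\hline
[0,n]&[n,A]&[A,A+n]&\text{after }A+n\\ \hline
2&1&2s-1&s\\ \hline
\end{array}$$
The backlog reaches $n-sn/2$ on the first interval, and loses at most $(2-2s)n$ on the third. Since $s\ge2/3$, it does not vanish before the end of the third interval while the input lasts. So the next wave is either pure, or of the same form with a tail of length at most $\ell-n$.

For the second wave and for each wave with a tail, we have $sn\le c'\le n$, and $c'=sn$ if the next wave has a tail. Each of these waves has rise $h+sn$ and slope at least $s$, so its length is at most $m-\tau_0$. It is therefore followed by a pause longer than $2n$. After finitely many waves we reach a pure wave satisfying the hypothesis of (a).

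\emph{(d) The omitted constraints.} As $x$ is $1$-Lipschitz on $t\ge0$, it solves (\ref{fl}) provided $D_1+D_2\ge2x$ and $E_1\ge x$. In the evenly spread case $D_i\ge x$, since $4d\ge1$. In the queued case $D_1+D_2-2x\ge4\min(t,d)-\min(2t,1)\ge0$.

On $[0,n]$ we have $E_1\ge E_2\ge x$. For $t\ge n$, with $C=z-x$,
$$E_1(t)-x(t)=4n-C(t-n)-\big(x(t)-x(t-n)\big).$$
Since $\phi\le\max(p,x+n)$, we have $C\le\max(p-x,n)$. The right side above is nonnegative as soon as $C(t-n)\le3n$, which settles the cases with $p\le3n$. In case (c), for $t\le m$ we have $C\le p$ and $x(t)-x(t-n)=sn=4n-p$. For $t>m$ we have $p-x(t-n)\le4n-sm\le3n$, since $sm=h+p>n$.
\end{IEEEproof}

We now return to the discrete system and to the unscaled parameters. The last lemma turns closeness to the profile during six periods into a statement for all times. We write $x(t)=x^{\lfloor t\rfloor}$ and $z(t)=z^{\lfloor t\rfloor}$.

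\begin{lemma}\label{trap}
There is an absolute constant $K$ with the following property. Suppose that $\delta=\min(n,h,\kappa)/10$ is at least $K$. Suppose that (\ref{z}), and (\ref{x}) without its middle term, hold from time $\lfloor t_0-3P\rfloor$ on. If $(x,z)$ is within $\delta/10$ of $(l+f(\cdot-t_0),\,l+F(\cdot-t_0))$ on $[t_0-3P,t_0+3P]$, then $|4\chi^\pm-T/P|\le K/m$.
\end{lemma}

\begin{IEEEproof}
All the terms $O(1)$ below are bounded by absolute constants, and $K$ is chosen large compared with them.

Put $g^k=h+z^{k-m}$. The third term of (\ref{x}) is the mean of $x^{k-2}+2$ and $g^k-2$. It also gives $x^k\le g^k$, since $x^{k-2}\le x^k$. So (\ref{server}) applies, and for $t_1\le t$,
\begin{align}
x(t)&=\min\Big\{x(t_1)+t-t_1,\ \min_{t_1\le\theta\le t}\big(h+z(\theta-m)+t-\theta\big)\Big\}+O(1),\label{a}\\
z(t)&=\max\Big\{z(t_1),\ \max_{t_1\le\theta\le t}\big(2x(\theta)-x(\theta-n)\big)\Big\}.\label{b}
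\end{align}
By (\ref{slack2}) and the definition of $F$, the translates of $(f,F)$ satisfy both relations without error. As $n<m$, a distance $\eta$ to a translate on an interval of length $m$ gives a distance at most $3\eta+O(1)$ on the next such interval. We call this \emph{propagation}.

Shift the origins so that $t_0=l=0$, and let $\eta\le\delta/10$ be the distance to $(f,F)$ on $[-3P,3P]$. We show that the distance to a nearby translate is $O(1)$ on $[0,P]$, whatever $\eta$ is.

\emph{Flat parts of $z$.} Let $-2\le j\le1$. On $jP+[-G+\delta,n/2-\delta]$, the function $F$ is constant and the slack (\ref{slack1}) is at least $\delta>4\eta$. By (\ref{b}), $z$ is constant there. Call its value $L_j-h$. Then $|L_j-(j+1)T|\le\eta$, and
$$h+z(t-m)=L_j\qquad\text{on }jP+[T-n/2+\delta,P-\delta].$$

\emph{Waves.} Apply (\ref{a}) with $t_1=jP+\delta$, and set $I_j=t_1-x(t_1)$, so that $|I_j-jG|\le\eta$. On $jP+[\delta,T-\delta]$ the slack (\ref{slack2}) is at least $\delta$, so these values of $\theta$ do not attain the minimum. Therefore
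\begin{equation}\label{wave}
x(t)=\min(t-I_j,L_j)+O(1)\qquad\text{on }jP+[\delta,P-\delta].
\end{equation}

\emph{Stops.} Let $-2\le j\le0$, and apply (\ref{b}) on $jP+[T-\delta,T+\delta]$. By (\ref{wave}), on this interval
$$2x(\theta)-x(\theta-n)=2\min(\theta-I_j,L_j)-(\theta-n-I_j)+O(1).$$
The maximum is $L_j+n+O(1)$, because the point $I_j+L_j$ lies in the interval. The initial value of $z$ is at most $L_j+n-\delta+2\eta$, and its final value is $L_{j+1}-h$. Hence
\begin{equation}\label{L}
L_{j+1}=L_j+T+O(1).
\end{equation}

\emph{Restarts.} Let $j\in\{-1,0\}$ and $|\theta-jP-n/2|\le\delta$. Since $\kappa\ge10\delta$, (\ref{wave}) gives $x(\theta-n)=L_{j-1}+O(1)$ and $x(\theta)=\theta-I_j+O(1)$. By (\ref{b}) and (\ref{L}),
$$h+z(\theta)=L_j+2(\theta-\theta_j)^++O(1),\qquad\theta_j=I_j+L_j-h-n/2,$$
where $|\theta_j-jP-n/2|\le2\eta$. Applying (\ref{a}) with $t_1=(j+1)P-\delta$, we obtain
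\begin{equation}\label{start}
x(t)=\max(L_j,\ t-I_j-G)+O(1)\qquad\text{for }|t-(j+1)P|\le\delta .
\end{equation}
In particular $I_{j+1}=I_j+G+O(1)$.

\emph{Iteration.} Put $l'=L_0-T$ and $t'=I_0+l'$, so that $|l'|,|t'|\le2\eta$. By (\ref{wave})--(\ref{start}), $x=l'+f(\cdot-t')+O(1)$ on $[-n,P]$. Since $z(0)=L_0-h=l'+F(-t')$, relation (\ref{b}) gives $z=l'+F(\cdot-t')+O(1)$ on $[0,P]$. By propagation, both estimates hold on $[0,8P]$.

The hypothesis of the lemma is therefore satisfied again, with $(t_0,l)=(t'+4P,\,l'+4T)$ and with a distance $\eta=O(1)$. This constant does not depend on the previous value of $\eta$, so the argument can be repeated indefinitely. Each further repetition increases $t_0$ by $4P+O(1)$ and $l$ by $4T+O(1)$. All limit points of $x^k/k$ are thus $T/P+O(1/m)$.
\end{IEEEproof}

\end{document}
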